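\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{As}{Assumption}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\begin{document}

\title{Short Proofs for Functional Periodic ARMA Processes}
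\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"uhnert and Park showed that a stable periodic ARMA equation in a separable Hilbert space has a unique periodically stationary solution, given by a causal series. We give a short, self-contained proof. The whole noise path is treated as one random element of a weighted sequence space, and the solution is its image under one bounded operator that commutes with the shift. This yields the equation, both modes of convergence and both kinds of stationarity, without using whiteness of the noise. We also obtain their convergence rates for the seasonal operator estimators from a deterministic inequality, which requires no control of empirical eigenvalues.
\end{abstract}

\noindent{\small\textit{MSC 2020 subject classifications:} 60G10, 62M10, 62R10}

\noindent{\small\textit{Keywords:} backshift operator; cyclostationarity; functional time series; PARMA; Tikhonov regularization}

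\section{Introduction}

Curves recorded day after day are commonly described by linear recursions in a Hilbert space; see \citet{Bosq2000}. If the dynamics change with the day of the week, the coefficients of the recursion should be periodic. Scalar periodic autoregressions were analyzed by \citet{Pagano1978} and \citet{Troutman1979}, and their first-order Hilbert space version by \citet{SoltaniHashemi2011}.

\citet{KP2025} introduced the general functional periodic ARMA (fPARMA) model. Their main theorem, Theorem~4.1, gives a unique periodically stationary solution, in the strict and in the weak sense, together with a causal series that converges in $L^2$ and almost surely. Their other theorem, Theorem~5.1, bounds the errors of regularized estimators of the autoregressive (fPAR) operators.

To prove the first result, they stack the seasons of each cycle, check that the stacked noise is white, and appeal to an adaptation of \citet[Theorem~3.4]{KKW2017}. That proof, which follows \citet[Proposition~3.1.1]{BD1991} and \citet[Theorem~3.1]{Bosq2000}, starts from a candidate series and examines its properties in turn. It bounds the coefficients, proves $L^2$ convergence by orthogonality, proves almost sure convergence by a second estimate, and substitutes the series into the equation. Weak stationarity is read from the second-order structure, and for strict stationarity K\"uhnert and Park add a theorem on measurable functions of stationary sequences. \citet[Theorem~2.1 and Corollary~2.2]{Spangenberg2013} covers more general ARMA equations and could be applied to the stacked equation instead. He also works with a candidate series, and treats the strict and the weak case separately.

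This article replaces these verifications by one observation. On a sequence space whose weights decay slowly in both directions, the stacked equation is solved by the bounded operator
\[
    G=(\I-\bP B)^{-1}(\bD_0+\bD_1B),
\]
where $B$ is the backshift, and the noise path is a square-integrable element of that space. Its image under $G$ solves the equation by construction. It inherits either kind of stationarity because $GB=BG$. The series for $G$ is deterministic and converges in operator norm, which gives both modes of convergence at once. For the estimation theorem, we split the error so that only the \emph{population} regularized inverse has to be bounded. This removes the comparison of empirical and population eigenvalues that \citet{KP2025} import from \citet{KRA2025}, and with it the restriction on the tuning parameters.

The ingredients are not new. Stacking goes back to \citet{Gladyshev1961}, and the triangular form of a stacked periodic model is standard in finite dimensions \citep[see][]{UlaSmadi1997,BMU2024}. The companion matrices and the estimators below are those of \citet{KP2025}. Inversion of a lag polynomial by a geometric series is classical, and our uniqueness step is the usual iteration, as in \citet{Spangenberg2013}. \citet{Kitzing2018} solve deterministic difference equations in exponentially weighted $\ell^2$ spaces; their weights do not decay in both directions, as is needed to accommodate a stationary path. Weighted norms on input sequences also underlie the fading memory of \citet{BoydChua1985}, and \citet{OR2025} obtain stochastic solutions of state-space systems as images of the input under a deterministic solution map. Our contribution is to combine these ideas into a proof that uses no existence theorem for time series and no lemma of \citet{KP2025}.

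Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:model} describes the model. The two theorems are stated in Sections~\ref{sec:prop} and~\ref{sec:est}, under the numbers they carry in \citet{KP2025}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} some final comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We fix a real separable Hilbert space $\cH$ and a period $T\in\mathbb{N}$. Operators on the Hilbert sum $\cH^T$ are written as $T\times T$ block matrices. The symbols $\I$, $\|\cdot\|_\cL$ and $\|\cdot\|_\cS$ stand for the identity, the operator norm and the Hilbert--Schmidt (H-S) norm. The cross-covariance operator of square-integrable $X$ and $Y$ is $\mathscr{C}_{X,Y}$. Random variables that agree almost surely are identified.

For a sequence $(X_k)_{k\in\Z}$ in $\cH$, the window ending at time $k$ and the $k$th cycle are
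\[
    \bX_k\coloneqq(X_{k-T+1},\dots,X_k)^\top
    \qquad\text{and}\qquad
    \bX'_k\coloneqq\bX_{kT}.
\]
We define $\be_k$ and $\be'_k$ from $(\varepsilon_k)$ in the same way.

\subsection{Periodic stationarity and white noise}

\begin{Def}
A process $(X_k)$ is \emph{cyclostationary} ($T$-CS) if its finite-dimensional distributions are invariant under a time shift by $T$. It is \emph{periodically correlated} ($T$-PC) if it is square-integrable and $\E X_k$ and $\mathscr{C}_{X_k,X_\ell}$ are invariant under this shift.
\end{Def}

Thus $(X_k)$ is $T$-CS ($T$-PC) precisely when $(\bX'_k)$ is strictly (weakly) stationary. In \citet{KP2025}, a \emph{weak periodic white noise} is a centered, non-degenerate $T$-PC process whose distinct cycles are uncorrelated. A \emph{strong} one is moreover independent and $T$-CS.

\section{Functional PARMA Model}\label{sec:model}

\subsection{Model formulation}

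Let $p,q<T$, and let $\phi_{i,k}$ and $\psi_{j,k}$ be bounded operators on $\cH$ that are $T$-periodic in $k$. The fPARMA$(T,p,q)$ equation is
\begin{equation}\label{eq:model}
    X_k=\sum_{i=1}^p\phi_{i,k}X_{k-i}+\sum_{j=1}^q\psi_{j,k}\varepsilon_{k-j}+\varepsilon_k,\qquad k\in\Z.
\end{equation}
We put $\psi_{0,k}=\I$, and $\phi_{i,k}=0$, $\psi_{j,k}=0$ for $i>p$, $j>q$. A solution is \emph{causal} if each $X_k$ is a measurable function of $(\varepsilon_j)_{j\le k}$. Both kinds of periodic white noise satisfy our only condition on the innovations.

\begin{As}\label{as:noise}
The process $(\varepsilon_k)$ is $T$-PC.
\end{As}

\subsection{Multivariate representation}

For $y=(y_1,\dots,y_T)^\top\in\cH^T$ and $1\le s\le T$, let
\[
    \Phi_sy\coloneqq\Big(y_2,\dots,y_T,\sum_{i=1}^{T-1}\phi_{i,s}y_{T+1-i}\Big)^{\!\top},
    \qquad
    \Psi_sy\coloneqq\Big(0,\dots,0,\sum_{j=0}^{T-1}\psi_{j,s}y_{T-j}\Big)^{\!\top}.
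\]
Write $M_s\coloneqq\Phi_T\cdots\Phi_{s+1}\Psi_s$, with $M_T=\Psi_T$. The windows $\be_1,\dots,\be_T$ consist of entries of $\be'_0$ and $\be'_1$. We can therefore define bounded operators $\bP,\bD_0,\bD_1$ on $\cH^T$ by
\begin{equation}\label{eq:coeff}
    \bP\coloneqq\Phi_T\cdots\Phi_1,
    \qquad
    \bD_0\be'_1+\bD_1\be'_0=\sum_{s=1}^TM_s\be_s
    \quad\text{for all }\varepsilon_{1-T},\dots,\varepsilon_T\in\cH.
\end{equation}
Entrywise, $(\bD_0)_{i,j}=\sum_{s\ge j}(M_s)_{i,T+j-s}$ and $(\bD_1)_{i,j}=\sum_{s<j}(M_s)_{i,j-s}$, so these are the operators of \citet[Section~3.2]{KP2025}. The entrywise formulas will not be needed.

\begin{Prop}\label{prop:cycle}
Let $(X_j)$ and $(\varepsilon_j)$ be arbitrary sequences in $\cH$, and let $k\in\Z$. Equation \eqref{eq:model} holds at the times $(k-1)T+1,\dots,kT$ if and only if
\begin{equation}\label{eq:cycle}
    \bX'_k=\bP\bX'_{k-1}+\bD_0\be'_k+\bD_1\be'_{k-1}.
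\end{equation}
Moreover, $\bD_0$ is block lower triangular.
\end{Prop}

\section{Cyclostationarity and periodic correlatedness}\label{sec:prop}

The stability condition is the same as in \citet{KP2025}.

\begin{As}\label{as:stable}
There is a $j_0\in\mathbb{N}$ with $\|\bP^{j_0}\|_\cL<1$.
\end{As}

\begin{Theo}\label{thm:main}
Under Assumptions \ref{as:noise} and \ref{as:stable}, equation \eqref{eq:model} has a causal $T$-PC solution $(X_k)$, which is also $T$-CS if $(\varepsilon_k)$ is $T$-CS. Its cycles are
\begin{equation}\label{eq:series}
    \bX'_k=\bD_0\be'_k+\sum_{j=1}^\infty\bP^{j-1}(\bP\bD_0+\bD_1)\be'_{k-j},\qquad k\in\Z,
\end{equation}
with convergence in $L^2$ and almost surely. Every solution that is $T$-CS or $T$-PC equals $(X_k)$ almost surely.
\end{Theo}

\begin{Rem}
For strong and weak periodic white noise, this gives the two versions of Theorem~4.1 in \citet{KP2025}. With their definition of $\bX'_k$, which is also ours, the $j$th entry of $\bX'_k$ is $X_{(k-1)T+j}$. The index $kT+j$ in their statement should be read accordingly.
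\end{Rem}

\section{Estimation of the fPAR operators}\label{sec:est}

This section is independent of Theorem~\ref{thm:main}. Let $T\ge2$.

\subsection{Estimation procedure}

Collect the autoregressive operators in a strictly lower triangular block matrix $L$ and a strictly upper triangular block matrix $U$:
\[
    L_{\ell,j}\coloneqq\phi_{\ell-j,\ell}\quad(j<\ell),
    \qquad
    U_{\ell,j}\coloneqq\phi_{T+\ell-j,\ell}\quad(j>\ell).
\]
Row $\ell$ of $L+U$ lists each of $\phi_{1,\ell},\dots,\phi_{T-1,\ell}$ once.

\begin{Prop}\label{prop:LU}
We have $(\I-L)\bP=U$.
\end{Prop}

Since $L$ is nilpotent, $\I-L$ is invertible. Hence $\bP$ is H-S under the next assumption.

\begin{As}\label{as:HS}
The operators $\phi_{i,k}$ are H-S, and an H-S estimator $\hat\bP=\hat\bP_N$ of $\bP$ is given.
\end{As}

For $2\le\ell\le T$, put
\[
    \bp_\ell\coloneqq(L_{\ell,1},\dots,L_{\ell,\ell-1}),\quad
    \bP_{[\ell]}\coloneqq(\bP_{\ell,2},\dots,\bP_{\ell,\ell}),\quad
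    \bP_{[\ell\ell]}\coloneqq(\bP_{i,j})_{1\le i<\ell,\;2\le j\le\ell}.
\]
As $U_{\ell,j}=0$ for $j\le\ell$, Proposition~\ref{prop:LU} contains the equation
\begin{equation}\label{eq:normal}
    \bP_{[\ell]}=\bp_\ell\bP_{[\ell\ell]}.
\end{equation}
Choose $\vartheta>0$ and $K\in\mathbb{N}$, both of which may depend on $\ell$ and $N$. Let $\mathscr{P}_\ell$ be the orthogonal projection onto the span of orthonormal eigenvectors for the $K$ largest eigenvalues $\lambda_{\ell,1}\ge\dots\ge\lambda_{\ell,K}$ of $\bP_{[\ell\ell]}\bP_{[\ell\ell]}^*$. The truncated Tikhonov inverse is
\[
    R_\ell\coloneqq\bP_{[\ell\ell]}^*\big(\bP_{[\ell\ell]}\bP_{[\ell\ell]}^*+\vartheta\I\big)^{-1}\mathscr{P}_\ell .
\]
Form $\hat\bP_{[\ell]}$ and $\hat R_\ell$ from $\hat\bP$ in the same way. Let $\hat L$ be the strictly lower triangular matrix with rows $\hat\bp_\ell\coloneqq\hat\bP_{[\ell]}\hat R_\ell$, and let $\hat U$ be the strictly upper triangular part of $(\I-\hat L)\hat\bP$. The estimator $\hat\phi_{k,\ell}$ is the entry of $\hat L+\hat U$ at the position that $\phi_{k,\ell}$ occupies in $L+U$. This is Algorithm~5.1 of \citet{KP2025} in matrix form, where summands in their last step that refer to a non-positive row index are taken to be zero.

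\subsection{Consistency}

Set $\delta\coloneqq\|\hat\bP-\bP\|_\cS$ and, for $2\le\ell\le T$,
\[
    \eta_\ell\coloneqq\max\Big\{\lambda_{\ell,K}^{-1/2}\delta,\;\;\|\hat R_\ell-R_\ell\|_\cL,\;\;\big\|\bp_\ell(\bP_{[\ell\ell]}R_\ell-\I)\big\|_\cS\Big\},
\]
with $\eta_\ell\coloneqq\infty$ if $\lambda_{\ell,K}=0$.

\begin{Theo}\label{thm:est}
Under Assumption \ref{as:HS}, there is a constant $C$, depending only on the operators $\phi_{i,k}$, such that on the event $\{\delta\le1\}$
\[
    \max_{1\le k<T}\|\hat\phi_{k,1}-\phi_{k,1}\|_\cS\le\delta,
    \qquad
    \max_{1\le k<T}\|\hat\phi_{k,\ell}-\phi_{k,\ell}\|_\cS\le C\eta_\ell\quad(2\le\ell\le T).
\]
In particular, if $\delta=o_{\mathbb{P}}(1)$ as $N\to\infty$, these errors are $\mathcal{O}_{\mathbb{P}}(\delta)$ and $\mathcal{O}_{\mathbb{P}}(\eta_\ell)$, respectively.
\end{Theo}

\begin{Rem}
These are the rates of Theorem~5.1 in \citet{KP2025}, where $R_\ell$ is written $\bP^\dagger_{[\ell\ell]}\mathscr{P}_\ell$. The third term of $\eta_\ell$ is the regularization bias. It appears there as $\|(\bP^\ddagger_{[\ell\ell]}\mathscr{P}_\ell-\I)\bp_\ell\|_\cS$, without a definition of $\ddagger$. We read it as their error decomposition requires, with $A^\ddagger=AA^\dagger$ acting on the row $\bp_\ell$ from the right. Their dense image condition, and their condition that the last two terms of $\eta_\ell$ tend to zero, concern the size of $\eta_\ell$ and are not needed for the bound.
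\end{Rem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cycle}}]
By periodicity, take $k=1$. Given $\bX'_0$, $\be'_0$ and $\be'_1$, the $T$ equations have exactly one solution, since they prescribe $X_1,\dots,X_T$ one after another. Its windows obey $\bX_s=\Phi_s\bX_{s-1}+\Psi_s\be_s$ for $1\le s\le T$. By \eqref{eq:coeff}, these $T$ steps end at the right-hand side of \eqref{eq:cycle}, which proves the equivalence. No $\varepsilon_j$ with $j>s$ is used in computing $X_s$, so $\bD_0$ is lower triangular.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Choose $r\in(0,1)$ with $\|\bP^{j_0}\|_\cL<r^{j_0}$. Let $\cK$ be the separable Hilbert space of sequences $y=(y_k)_{k\in\Z}$ in $\cH^T$ with
\[
    \|y\|_\cK^2\coloneqq\sum_{k\in\Z}r^{2|k|}\|y_k\|^2<\infty.
\]
The backshift $(By)_k\coloneqq y_{k-1}$ has norm at most $1/r$ on $\cK$. Operators on $\cH^T$ act on $\cK$ term by term, with the same norm, and commute with $B$. Hence $\|(\bP B)^{j_0}\|_\cL<1$, so the Neumann series $\sum_{j\ge0}(\bP B)^j$ converges absolutely, as one sees by grouping the indices modulo $j_0$. Therefore
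\begin{equation}\label{eq:G}
    G\coloneqq(\I-\bP B)^{-1}(\bD_0+\bD_1B)=\bD_0+\sum_{j=1}^\infty\bP^{j-1}(\bP\bD_0+\bD_1)B^j
\end{equation}
is a bounded operator on $\cK$ that commutes with $B$, and the partial sums $G_n$ tend to $G$ in operator norm.

\emph{Existence.} The path $\be'=(\be'_k)$ satisfies $\E\|\be'\|_\cK^2=\E\|\be'_0\|^2\sum_kr^{2|k|}<\infty$. It is thus a square-integrable random element of $\cK$, measurable as the limit of its finite truncations. Define $\bX'\coloneqq G\be'$. Then $(\I-\bP B)\bX'=(\bD_0+\bD_1B)\be'$, which is \eqref{eq:model} by Proposition~\ref{prop:cycle}. Moreover,
\[
    \|\bX'_k-(G_n\be')_k\|\le r^{-|k|}\,\|G-G_n\|_\cL\,\|\be'\|_\cK\longrightarrow0
\]
almost surely and in $L^2$. This is \eqref{eq:series}, and it implies causality because $\bD_0$ is lower triangular.

\emph{Stationarity.} Finitely supported sequences are dense in $\cK$. A square-integrable random element $Y$ of $\cK$ is therefore strictly (weakly) stationary if and only if $BY$ and $Y$ have the same law (the same mean and covariance operator). Either relation between two random elements is preserved when a bounded linear operator is applied to both. So if it holds between $B\be'$ and $\be'$, it holds between $GB\be'=B\bX'$ and $G\be'=\bX'$.

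\emph{Uniqueness.} A $T$-CS or $T$-PC process is bounded in probability, because it has finitely many marginal laws or bounded second moments. The difference $(D_k)$ of the cycles of two such solutions is then bounded in probability as well. By \eqref{eq:cycle}, $D_k=(\bP^{j_0})^nD_{k-nj_0}$, which tends to zero in probability as $n\to\infty$. Hence $D_k=0$ almost surely.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:LU}}]
With zero noise, the equations \eqref{eq:model} at times $1,\dots,T$ read $\bX'_1=L\bX'_1+U\bX'_0$. By Proposition~\ref{prop:cycle}, they are solved by $\bX'_1=\bP\bX'_0$ for every $\bX'_0\in\cH^T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
The first rows of $L$ and $\hat L$ vanish. Thus $\hat U-U$ and $\hat\bP-\bP$ agree in the first row to the right of the diagonal, which settles $\ell=1$.

Let $\ell\ge2$, $\lambda_{\ell,K}>0$ and $\delta\le1$. Put $c\coloneqq1+\|\bP\|_\cS$, so that $\|\hat\bP\|_\cS\le c$. The nonzero eigenvalues of the finite-rank operator $R_\ell^*R_\ell$ are $\lambda_{\ell,j}/(\lambda_{\ell,j}+\vartheta)^2$, $j\le K$, whence $\|R_\ell\|_\cL\le\lambda_{\ell,K}^{-1/2}$. By \eqref{eq:normal},
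\begin{equation}\label{eq:split}
    \hat\bp_\ell-\bp_\ell
    =\big(\hat\bP_{[\ell]}-\bP_{[\ell]}\big)R_\ell
    +\hat\bP_{[\ell]}\big(\hat R_\ell-R_\ell\big)
    +\bp_\ell\big(\bP_{[\ell\ell]}R_\ell-\I\big).
\end{equation}
The three terms have H-S norms at most $\eta_\ell$, $c\eta_\ell$ and $\eta_\ell$. So row $\ell$ of $\hat L-L$ has H-S norm at most $(c+2)\eta_\ell$.

By Proposition~\ref{prop:LU}, $\hat U-U$ is the strictly upper triangular part of
\[
    (\I-L)(\hat\bP-\bP)-(\hat L-L)\hat\bP.
\]
Its row $\ell$ therefore has H-S norm at most $\|\I-L\|_\cL\,\delta+c(c+2)\eta_\ell$. Finally, $\delta\le\lambda_{\ell,K}^{1/2}\eta_\ell\le c\eta_\ell$, since $\lambda_{\ell,K}\le\|\bP\|_\cL^2$. The claim follows with $C=c\,(\|\I-L\|_\cL+c+2)$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

In the existence proof, the model enters through the deterministic operator \eqref{eq:G}, and the noise enters through one second moment and its shift invariance. Correlations between cycles play no part, which is why white noise is unnecessary and why the strict and weak statements have a common proof. In the estimation proof, \eqref{eq:split} pairs the error $\hat\bP_{[\ell]}-\bP_{[\ell]}$ with $R_\ell$ rather than $\hat R_\ell$, so no empirical eigenvalue appears. As in \citet{KP2025}, explicit rates in $N$ still require bounds on $\delta$ and $\eta_\ell$ for the chosen estimator of $\bP$; we do not address that question.

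\end{document}
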